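# Horizon-free bounds for multi-horizon stochastic optimization with application to capacity expansion planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-horizon stochastic program can be bounded from below by dissecting its scenario tree into groups and averaging their optimal values. This paper determines how large the groups must be. Consider convex capacity expansion with $d$ technologies, $T$ strategic stages and an arbitrary scenario tree. Allow each group at most $G$ strategic scenarios, and at most $g$ operational scenarios per node. We prove that the normalized gap of the best dissection is at most a constant times
$$\sqrt{\frac{d}{\log G}}+\frac{d}{gT}.$$
When $T\ge 16\log G$ and $g\le d/2$, this expression, truncated at one, is also the worst-case order. Any prescribed accuracy is therefore reached with a number of scenarios that does not depend on the horizon, and over long horizons one operational scenario per node suffices. Horizon-free bounds also hold for two classes of mixed-integer problems. The groups are formed using prices. Every rule that ignores the costs needs exponentially many scenarios in $T$.

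## 1. Introduction

Infrastructure planning combines long-term investments with short-term operation, and both are subject to uncertainty. The Multi-Horizon Stochastic Program (MHSP) of Kaut et al. (2014) models this by attaching operational scenarios to each node of a strategic scenario tree. The resulting programs are often too large to solve, so lower bounds computed from smaller programs are needed to assess a proposed plan.

Scenario grouping provides such bounds. It began with the pair subproblems of Birge (1982) and was developed by Sandıkçı et al. (2013), Maggioni et al. (2016) and Maggioni and Pflug (2016); see the survey by Maggioni and Spinelli (2026). Ryan et al. (2020) choose the groups by optimization. Micheli et al. (2026) brought grouping to MHSPs. They dissect the operational scenarios, the strategic scenarios or both, and study the monotonicity of the resulting bounds. In their experiments, strategic dissection tends to lose more accuracy than operational dissection.

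Monotonicity does not say whether small groups can give a good bound. General estimates for sampled or quantized scenario trees require a number of scenarios exponential in the horizon (Shapiro, 2006; Pflug and Pichler, 2026). So does the exact sparsification of martingale laws by Beiglböck and Nutz (2014). Kuhn (2008) obtains smaller bounding problems by aggregating stages. For packing problems, Cetin et al. (2025) avoid the exponential dependence with a simulation algorithm, which computes decisions rather than group bounds. We know of no earlier horizon-free estimate for group bounds, and no matching lower bound over all dissections.

The main contributions are the following.

1. For any MHSP, we turn a Lagrangian bound into a group bound with an explicit loss (Theorem 1). Operational scenarios are chosen so that their errors cancel across strategic nodes. Strategic groups branch when a price martingale has moved far enough.
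2. For convex capacity expansion, we determine the optimal worst-case gap up to an absolute constant, jointly in $d$, $T$, $G$ and $g$ (Theorem 2). No Markov property or regularity in time is assumed. The two rates give a worst-case counterpart to the asymmetry observed by Micheli et al. (2026).
3. We show that dissections chosen without the costs cannot attain either rate (Proposition 4). We also obtain horizon-free bounds for finite-state and fixed-charge mixed-integer problems (Theorem 3).

Section 2 introduces the model. Section 3 constructs the dissections, and Section 4 applies them to capacity expansion and proves their optimality. Section 5 concludes.

## 2. Preliminaries and Background

The strategic tree is finite and has stages $t=0,\dots,H$, with $T=H+1\ge2$. Node $n$ has ancestor $a(n)$ and probability $\pi_n>0$. We write $m\succeq n$ if $m$ is $n$ or a descendant of $n$. A strategic scenario $\mathbf s=(n_0,\dots,n_H)$ is a path from the root to a leaf, and $\Pi$ is its law. Along a scenario, the subscript $t$ stands for $n_t$, and $\mathbb E_t$ is expectation under $\Pi$ given $n_t$. Each node has a finite set $\Omega_n$ of operational scenarios with probabilities $P_n(\omega)>0$. Logarithms are to base 2.

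The strategic state is $x_n\in\mathbb R^d$, and the state preceding the root is $0$. We write $u_n=x_n-x_{a(n)}$. The problem is
$$
\mathit{MHSP}=\inf_x\sum_n\pi_n\Big[c_n(x_{a(n)},x_n)+\sum_{\omega\in\Omega_n}P_n(\omega)f_n(x_n,\omega)\Big].\tag{1}
$$
Here $c_n$ is the strategic cost and $f_n(x,\omega)$ is the optimal operating cost in scenario $\omega$, as in the node formulation of Micheli et al. (2026). If operational decisions are themselves non-anticipative, $\omega$ stands for a whole branch of the first operational stage, and such branches are never split.

Costs may take the value $+\infty$, which encodes constraints and integrality. A sequence of states along a scenario is *admissible* if its strategic costs are finite. We assume that (1) is finite and that costs are bounded below on admissible sequences. Fix a norm $\|\cdot\|$, and let $D<\infty$ satisfy
$$\sum_t\|u_t\|\le D\quad\text{for every admissible sequence.}$$
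For irreversible investments with capacity limits $U$, one can take $D=\|U\|_1$ in the $\ell_1$ norm, whatever the horizon.

### 2.1. Groups and Dissections

**Definition 1.** A *$(G,g)$-group* $Q$ consists of

- a probability $q$ supported on at most $G$ strategic scenarios, with node probabilities $q_n$;
- for each node with $q_n>0$, a probability $Q_n$ supported on at most $g$ points of $\Omega_n$.

Its value $v(Q)$ is that of (1) with $(q_n,Q_n)$ in place of $(\pi_n,P_n)$, after deleting nodes and operational scenarios of probability zero.

**Definition 2.** A *$(G,g)$-dissection* is a random $(G,g)$-group, taking finitely many values, such that
$$\mathbb E[q_nQ_n(\omega)]=\pi_nP_n(\omega)\quad\text{for all }n,\omega.\tag{2}$$
Its bound is $\mathbb E\,v(Q)$ and its gap is $\mathit{MHSP}-\mathbb E\,v(Q)$. The infimum of these gaps is denoted by $\operatorname{gap}(G,g)$.

Randomness is only a way to describe the weights of the groups, and the bound is a deterministic number. Groups may overlap and carry modified probabilities. The definition includes all the expectation-based schemes of Micheli et al. (2026). It is also the most general valid one.

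**Proposition 1.** *A convex combination of group values is a lower bound on (1) for every choice of costs if and only if it satisfies (2).*

*Proof.* A feasible policy for (1) restricts to each group. Under (2), the mean of its costs in the groups is its cost in (1), which proves validity. Conversely, take $c=0$, and let the operating cost be $1$ or $-1$ at one pair $(n,\omega)$ and zero elsewhere. The two resulting inequalities give (2). ∎

The node-based bound of Micheli et al. (2026) puts the $j$th block of operational scenarios at every node of subproblem $j$. It then weights the optimal cost at each node by the probability of that block at that node. If these probabilities are the same at all nodes, this is a dissection. Otherwise it need not be a lower bound, so their Proposition 2 requires an additional hypothesis.

**Example 1.** Take a root and one successor, with a capacity $x\in[0,1]$ chosen at the root and then kept. At the root, the two operating costs are $2(1-x)$ and $1-x$, with probabilities $1/4$ and $3/4$. At the successor they are $x$ and $2x$, with probabilities $3/4$ and $1/4$. Every $x$ costs $5/4$. The first subproblem chooses $x=1$ and has nodal costs $(0,1)$. The second chooses $x=0$ and has nodal costs $(1,0)$. The node-based value is $3/4+3/4>5/4$.

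### 2.2. Price Systems

We use martingale multipliers in the manner of Rockafellar and Wets (1976) and Brown et al. (2010).

**Definition 3.** A *price system* consists of an $\mathbb R^d$-valued martingale $(M_n)$ on the strategic tree and of cuts
$$f_n(x,\omega)\ge\alpha_n(\omega)+\langle\lambda_n(\omega),x\rangle$$
that hold on admissible sequences. With bars denoting $P_n$-means, its *Lagrangian bound* is $\mathit{LB}=\mathbb E_\Pi\,\kappa(\mathbf s)$, where
$$
\kappa(\mathbf s)=\inf_{x\text{ admissible along }\mathbf s}\ \sum_t\Big[c_t(x_{t-1},x_t)+\bar\alpha_t+\langle\bar\lambda_t,x_t\rangle-\langle M_H-M_t,u_t\rangle\Big].\tag{3}
$$

Summation by parts gives
$$\sum_t\langle M_H-M_t,u_t\rangle=\sum_{t<H}\langle M_{t+1}-M_t,x_t\rangle.\tag{4}$$
This has mean zero for every policy in (1), so $\mathit{LB}\le\mathit{MHSP}$.

Fix also a Euclidean norm $|\cdot|\le\|\cdot\|$. Dual norms carry a star. We measure the size of a price system by
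$$\rho=\max_{n,\omega,\omega'}\|\lambda_n(\omega)-\lambda_n(\omega')\|_*,\qquad \sigma^2=\mathbb E_\Pi|M_H-M_0|_*^2.$$

For a group $Q$, put $\delta_n=\sum_\omega(Q_n(\omega)-P_n(\omega))\lambda_n(\omega)$. Its operational and strategic errors are
$$
\operatorname{err}_{\rm op}(Q)=\max_{n:\,q_n>0}\Big\|\frac1{q_n}\sum_{m\succeq n}q_m\delta_m\Big\|_*,\qquad
\operatorname{err}_{\rm str}(q)=\sup_u\Big|\mathbb E_q\sum_t\langle M_H-M_t,u_t\rangle\Big|.
$$
The supremum is over node-indexed vectors $(u_n)$ with $\sum_t\|u_t\|\le1$ on every scenario in the support of $q$. Note that $\operatorname{err}_{\rm str}(\Pi)=0$.

**Lemma 1.** *Every dissection satisfies*
$$\mathbb E\,v(Q)\ge\mathit{LB}-D\,\mathbb E\big[\operatorname{err}_{\rm op}(Q)+\operatorname{err}_{\rm str}(q)\big].$$

*Proof.* The cost of a feasible policy in group $Q$ is at least
$$
\sum_nq_n\big[c_n+\bar\alpha_n+\langle\bar\lambda_n,x_n\rangle\big]
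+\sum_{n,\omega}q_n\big(Q_n(\omega)-P_n(\omega)\big)\alpha_n(\omega)
+\sum_mq_m\langle\delta_m,x_m\rangle.
$$
By (3), the first sum is at least $\mathbb E_q\kappa-D\operatorname{err}_{\rm str}(q)$. The second does not depend on the policy and has mean zero by (2). Since $x_m=\sum_{n\preceq m}u_n$, the third equals
$$\sum_n\Big\langle\sum_{m\succeq n}q_m\delta_m,\,u_n\Big\rangle\ge-\operatorname{err}_{\rm op}(Q)\sum_nq_n\|u_n\|\ge-D\operatorname{err}_{\rm op}(Q).$$
Minimize over the policy and average over $Q$, using $\mathbb E q=\Pi$. ∎

## 3. Lower Bounds via Price-Guided Scenario Tree Decomposition

We control the two errors separately and then combine the constructions. No convexity is used in this section.

### 3.1. Operational Subtree Dissection

An investment serves all later nodes. This is why $\operatorname{err}_{\rm op}$ involves only sums over subtrees, and why large errors at individual nodes can be allowed if they cancel.

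*Dissection.* Fix a probability $q$ on strategic scenarios and delete the nodes with $q_n=0$. Place finitely many *slots* at the nodes. Slot $i$ sits at node $n(i)$ and carries a probability $p_i$ on $\Omega_{n(i)}$. Each slot is to receive one operational scenario.

The next lemma applies the linear dependence method of Bárány and Grinberg (1981) and Beck and Fiala (1981) from the leaves upward. Its moves preserve means, as in dependent rounding (Gandhi et al., 2006).

**Lemma 2.** *There are jointly distributed scenarios $\omega_i$, with laws $p_i$, such that in every outcome and at every node $n$,*
$$\Big\|\sum_{i:\,n(i)\succeq n}q_{n(i)}\big(\lambda_{n(i)}(\omega_i)-\mathbb E_{p_i}\lambda_{n(i)}\big)\Big\|_*\le d\rho\,q_n.$$

*Proof.* Maintain probabilities $z_i$, initially equal to $p_i$. Call a slot *open* if $z_i$ is not a point mass, and put
$$S_n=\sum_{i:\,n(i)\succeq n}q_{n(i)}\big(\mathbb E_{z_i}\lambda_{n(i)}-\mathbb E_{p_i}\lambda_{n(i)}\big).$$
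Process each node after all its descendants. At node $n$, repeat the following move while its subtree contains more than $d$ open slots.

Choose $d+1$ of these slots, and two distinct points $\omega_i',\omega_i''$ in the support of each. The vectors $q_{n(i)}(\lambda_{n(i)}(\omega_i')-\lambda_{n(i)}(\omega_i''))$ satisfy a nontrivial linear relation with coefficients $\beta_i$. In each chosen slot, transfer mass $\theta\beta_i$ from $\omega_i''$ to $\omega_i'$. The values of $\theta$ that preserve nonnegativity form a compact interval with $0$ in its interior. Choose one of its endpoints at random, with mean zero.

Each move removes a support point, so the procedure ends. A move at $n$ preserves $S_m$ whenever $m\preceq n$, and also when the subtrees of $m$ and $n$ are disjoint. Thus, just after $n$ is processed, $S_n=0$ and its subtree has at most $d$ open slots.

After processing the root, draw $\omega_i$ from $z_i$ and replace $z_i$ by that point mass. Each $z_i$ has evolved as a martingale, so $\omega_i$ has law $p_i$. After $n$ was processed, only its at most $d$ open slots could change $S_n$. The total change from each has norm at most $\rho q_{n(i)}\le\rho q_n$. ∎

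*Properties.* The error does not accumulate with the depth of the tree.

**Proposition 2.** *Fix $q$.*

*(a) For every $g\ge1$ there are random probabilities $Q_n$ on at most $g$ points, with $\mathbb EQ_n=P_n$, such that $\operatorname{err}_{\rm op}\le d\rho/g$ in every outcome. If $g>d$, one can achieve $\operatorname{err}_{\rm op}=0$.*

*(b) Suppose that every node has $2^k$ equiprobable operational scenarios. There are nested partitions into blocks of sizes $g=1,2,4,\dots,2^k$ with the following property. At each size, the blocks can be numbered so that the group using block $j$ at every node has $\operatorname{err}_{\rm op}\le2d\rho/g$, for every $j\le2^k/g$.*

*Proof.* (a) Give each node $g$ slots with $p_i=P_n$, and let $Q_n$ be their empirical distribution. Apply Lemma 2 and divide by $gq_n$.

For $g>d$, consider the polytope of probabilities on $\Omega_n$ under which $\lambda_n$ has mean $\bar\lambda_n$. Its vertices have at most $d+1$ support points. Write $P_n$ as a mixture of them. Then every $\delta_n$ is zero.

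(b) Start with the full sets and halve repeatedly. Given a group with $2g$ scenarios per node, pair them arbitrarily at each node. Make each pair a slot with the uniform law, and fix any outcome of Lemma 2. The selected scenarios form one group and the remaining scenarios another. The vectors defining $\operatorname{err}_{\rm op}$ change by opposite amounts in the two groups, of norm at most $d\rho/g$. The accumulated error is at most $d\rho(1/g+1/(2g)+\cdots)=2d\rho/g$. ∎

With $q=\Pi$, part (b) uses exactly as many subproblems as the node-based scheme. Its bounds form a monotone chain, because each group is the average of its halves and $v$ is concave in $(Q_n)$. On a single path, part (b) is closely related to the colorful Steinitz lemma of Oertel et al. (2024).

**Example 2.** Take one strategic scenario, a capacity $x\in[0,1]$ fixed at the root, and equiprobable operating costs $\pm x/T$ at each stage. Let $g=1$. Grouping equal signs gives two subproblems and gap $1/2$. The expectation-based bound uses all $2^T$ sign patterns and has gap of order $T^{-1/2}$. The two alternating patterns give gap at most $1/(2T)$.

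### 3.2. Strategic Scenario Tree Dissection

A group with few scenarios can branch only a few times along a typical path. We place these branchings where $M$ has moved by a prescribed distance. The variance of $M$ limits the expected number of such moves, regardless of the horizon.

*Dissection.* Assume $\sigma>0$, fix an integer $k\ge1$, and set
$$\varepsilon_j=\frac{\sigma\sqrt k}{k-j},\qquad j=0,\dots,k-1.$$
These thresholds grow as the available branchings are used up. For $j\le k-2$,
$$\varepsilon_{j+1}\le2\varepsilon_j,\qquad
\varepsilon_{j+1}-\varepsilon_j=\frac{\varepsilon_j\varepsilon_{j+1}}{\sigma\sqrt k}\le\frac{2\varepsilon_j^2}{\sigma\sqrt k}.\tag{5}$$

We first remove large jumps of $M$ by binary splitting, as in Dubins (1968). Replace every branching into more than two successors by a binary tree of auxiliary vertices. Keep the probabilities of the original successors, and extend $M$ by conditional expectation.

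Now let a vertex $w$ have successors $w_0,w_1$, with conditional probabilities $1-p$ and $p$. Choose a finite grid in $[0,1]$ containing $0$, $p$ and $1$. For each grid point $z$, add a state $(w,z)$ with
$$M(w,z)=(1-z)M(w_0)+zM(w_1).$$
From $w$, move to $(w,p)$. From an interior grid point, move to one of its two neighbors, preserving the mean of $z$. From $(w,0)$ and $(w,1)$, move to $w_0$ and $w_1$, respectively.

The result is a finite Markov chain that is almost surely absorbed at a leaf. The strategic nodes it visits form a scenario with law $\Pi$, and its current state determines all strategic nodes visited so far. Along the chain, $M$ is a bounded martingale. With sufficiently fine grids, its jumps have $|\cdot|_*$-norm at most $\varepsilon_0$.

Define *checkpoints* $Z_0,\dots,Z_{k+1}$, starting with the root $Z_0$. For $j<k$, let $Z_{j+1}$ be the first state from $Z_j$ onward that is a leaf or satisfies $|M-M(Z_j)|_*\ge\varepsilon_j$. Let $Z_{k+1}$ be the final leaf. The checkpoints form a Markov chain, $M(Z_j)$ is a martingale by optional stopping, and
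$$|M(Z_{j+1})-M(Z_j)|_*\le2\varepsilon_j\qquad(j<k).\tag{6}$$

A *$(j,w)$-tree* is a finite probability tree with levels $j,\dots,k+1$. Each of its paths is labeled by a sequence $(Z_j,\dots,Z_{k+1})$ that has positive probability given $Z_j=w$. Different vertices may carry the same label. The *drift* of a vertex at level $i\le k$ is
$$e=\mathbb E_{\rm tree}[M(Z_k)\mid\text{the vertex}]-M(Z_i).$$
At level $k$ the drift is zero.

**Lemma 3.** *For every $j\le k$ and every possible value $w$ of $Z_j$, there is a random $(j,w)$-tree, taking finitely many values, such that:*

1. *drawing the tree and then a path in it gives the law of $(Z_j,\dots,Z_{k+1})$ given $Z_j=w$;*
2. *the tree has at most $16^{k-j}$ leaves;*
3. *in every outcome, every vertex at a level $i<k$ has $|e|_*\le\varepsilon_i$.*

*Proof.* For $j=k$, take a single edge to a leaf drawn from its conditional law. Let $j<k$ and argue by backward induction.

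Draw $Z_{j+1}$ given $Z_j=w$, and then a $(j+1,Z_{j+1})$-tree, with root drift $e'$. Property 1 gives $\mathbb E[e'\mid Z_{j+1}]=0$. Property 3 and (5) give $|e'|_*\le2\varepsilon_j$. Hence
$$X=M(Z_{j+1})-M(w)+e'$$
has mean zero, and $\mathbb E|X|_*^2\le8\varepsilon_j^2$ by orthogonality and (6).

Following Maurey's sampling argument (Pisier, 1981), attach eight independent copies to a root labeled $w$, each with weight $1/8$. The root drift $e$ of this provisional tree is the average of eight copies of $X$. Therefore $\mu:=\mathbb E|e|_*\le\varepsilon_j$.

It remains to make this estimate hold in every outcome. Consider all probabilities on the finitely many provisional trees under which $|e|_*$ has mean $\mu$. They form a polytope whose vertices have at most two support points. Write the law of the provisional tree as a mixture of these vertices, and draw a vertex from that mixture.

Suppose it gives weights $\theta$ and $1-\theta$ to trees with root drifts $e_1$ and $e_2$. Merge their roots, multiplying the weights of their first edges by $\theta$ and $1-\theta$. The new root has at most 16 successors, and its drift satisfies
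$$|\theta e_1+(1-\theta)e_2|_*\le\theta|e_1|_*+(1-\theta)|e_2|_*=\mu\le\varepsilon_j.$$
Merging changes neither the other drifts nor the averaged law of a path. ∎

*Subproblems & Bound.* Apply Lemma 3 with $j=0$, and let $q$ be the law of the leaf $Z_{k+1}$ within the resulting tree. Then $q$ has at most $16^k$ scenarios and $\mathbb Eq=\Pi$. The auxiliary states serve only to select $q$. Each subproblem lives on the original strategic nodes and keeps all $T$ decision stages.

*Properties.* The following estimate involves neither the horizon nor the dimension.

**Proposition 3.** *For every $G\ge2$ there is a random probability $q$ on at most $G$ strategic scenarios, taking finitely many values, such that*
$$\mathbb Eq=\Pi,\qquad\mathbb E\operatorname{err}_{\rm str}(q)\le\frac{54\,\sigma}{\sqrt{\log G}}.$$

*Proof.* If $G<16$ or $\sigma=0$, draw a single scenario from $\Pi$. Doob's $L^2$ inequality bounds the mean error by $2\,\mathbb E\max_t|M_t-M_0|_*\le4\sigma$, which suffices. Otherwise use the construction above with $k=\lfloor(\log G)/4\rfloor\ge(\log G)/8$.

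For a checkpoint sequence, define:

- $j^*$, the largest $j\le k-1$ for which $Z_j$ is not a leaf;
- $A$, the event that $Z_k$ is not a leaf;
- $R=2\max|M(w)-M_0|_*$, where $w$ ranges over $Z_k$ and the nodes of the scenario ending at $Z_{k+1}$.

We claim that every realized tree satisfies
$$\operatorname{err}_{\rm str}(q)\le\mathbb E_{\rm tree}\big[5\varepsilon_{j^*}+R\mathbf 1_A\big].\tag{7}$$

Let $(u_n)$ be as in the definition of $\operatorname{err}_{\rm str}$, so that $\sum_t|u_t|\le1$ on every path. Partition the nodes of the scenario into sets $I_0,\dots,I_{k+1}$. The set $I_0$ contains only the root, and $I_j$ contains the nodes visited after $Z_{j-1}$ and no later than $Z_j$. Each $I_j$ is determined by $Z_0,\dots,Z_j$.

For $n\in I_{k+1}$ we have $|M_H-M_n|_*\le R\mathbf 1_A$. For $n\in I_j$ with $j\le k$, write
$$M_H-M_n=[M_H-M(Z_k)]+[M(Z_k)-M(Z_j)]+[M(Z_j)-M_n].$$
The first bracket has norm at most $R\mathbf 1_A$. The vector $\sum_{n\in I_j}u_n$ is determined by the vertex at level $j$. Under $\mathbb E_{\rm tree}$, the second bracket may therefore be replaced by the drift of that vertex.

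For $j=0$, this drift has norm at most $\varepsilon_0$, and the third bracket is zero. Suppose $1\le j\le k$ and $I_j\ne\emptyset$. Then $Z_{j-1}$ is not a leaf, so $j-1\le j^*$. The drift has norm at most $2\varepsilon_{j-1}$. Moreover, either $n=Z_j$ or $|M_n-M(Z_{j-1})|_*<\varepsilon_{j-1}$, because the checkpoint sequence is realized by some run of the chain. By (6), the third bracket has norm at most $3\varepsilon_{j-1}$.

After these replacements, every $u_n$ is paired with a vector of norm at most $5\varepsilon_{j^*}+R\mathbf 1_A$. This proves (7).

Now average (7) over the tree. By Lemma 3, the checkpoints then have their original law. Put
$$S=\sum_{j<k}|M(Z_{j+1})-M(Z_j)|_*^2.$$
Orthogonality of martingale increments gives $\mathbb ES\le\sigma^2$. For $j<j^*$, the state $Z_{j+1}$ is not a leaf, so the $j$th term of $S$ is at least $\varepsilon_j^2$. Summing (5) gives
$$\varepsilon_{j^*}\le\varepsilon_0+\frac{2S}{\sigma\sqrt k},\qquad\text{so}\qquad\mathbb E\,\varepsilon_{j^*}\le\frac{3\sigma}{\sqrt k}.$$

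On $A$ we have $S\ge\varepsilon_{k-1}^2=k\sigma^2$, so $\mathbb P(A)\le1/k$. Doob's inequality along the chain gives $\mathbb ER^2\le16\sigma^2$. By Cauchy–Schwarz, $\mathbb E[R\mathbf 1_A]\le4\sigma/\sqrt k$. The mean error is thus at most $19\sigma/\sqrt k\le54\sigma/\sqrt{\log G}$. ∎

The rate $(\log G)^{-1/2}$ also governs the quantization of Brownian motion by $G$ paths (Luschgy and Pagès, 2002). Here the martingale is arbitrary, and it is the martingale property that has to be approximately preserved.

### 3.3. Simultaneous Strategic and Operational Dissection

*Dissection.* Draw $q$ from Proposition 3. Given $q$, draw $(Q_n)$ from Proposition 2(a).

*Properties.* The two losses add.

**Theorem 1.** *For every price system and all $G\ge2$ and $g\ge1$, there is a $(G,g)$-dissection with at most $\sum_n|\Omega_n|$ groups such that*
$$\mathit{LB}-D\Big(\frac{54\,\sigma}{\sqrt{\log G}}+\frac{d\rho}{g}\Big)\le\mathbb E\,v(Q)\le\mathit{MHSP}.$$
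*The first error term can be omitted if the strategic tree is kept whole. The second can be omitted if $g>d$.*

*Proof.* Conditioning on $q$ gives $\mathbb E[q_nQ_n(\omega)]=\mathbb E[q_n]P_n(\omega)=\pi_nP_n(\omega)$. The inequalities follow from Lemma 1 and Propositions 1–3.

To reduce the number of groups, maximize the bound over nonnegative weights on the groups just constructed, subject to (2). The equations at the root force the weights to sum to one. A basic optimal solution has at most $\sum_n|\Omega_n|$ positive weights. ∎

**Remark 1.** The prices need not be optimal, since they affect only the quality of the bound. In a linear MHSP, prices with $\mathit{LB}=\mathit{MHSP}$ always exist. At an optimum $x^*$, linear programming duality gives subgradients $(\mu_n,\beta_n)$ of $c_n$ and $\lambda_n(\omega)$ of $f_n$ with
$$\beta_t+\bar\lambda_t+\mathbb E_t\mu_{t+1}=0,\qquad\mu_{H+1}=0.$$
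Take tangent cuts and $M_{t+1}-M_t=\mu_{t+1}-\mathbb E_t\mu_{t+1}$. Summing the subgradient inequalities and using (4) shows that $x^*$ attains (3) on every scenario.

## 4. Application to Capacity Expansion Planning

We now bound $\sigma$ and $\rho$ in terms of the problem data and show that the resulting rates are optimal.

### 4.1. Problem Description

Let $\|\cdot\|$ be an absolute norm, meaning one that depends only on the absolute values of the coordinates. Such a norm is nondecreasing in those absolute values. A *convex expansion problem* is an instance of (1) with the following properties.

- Investments are irreversible and capacities are limited: $u_n\ge0$ and $x_n\le U$, for a vector $U\ge0$.
- The investment cost is $C_n(u_n)$, where $C_n$ is convex, lower semicontinuous and nondecreasing on $\mathbb R_+^d$, with $C_n(0)$ finite. The value $+\infty$ is allowed, so there may be construction limits and budgets at each node.
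- Each $f_n(\cdot,\omega)$ is convex and $(L/T)$-Lipschitz on $\mathbb R^d$.

Thus $L$ bounds the marginal value of capacity over the whole horizon, and $LD$ is the natural scale of the gap. The last property corresponds to penalizing unserved demand. The costs may vary arbitrarily from node to node.

### 4.2. Results for Convex Instances

**Theorem 2.** *Let $G\ge2$ and $g\ge1$.*

*(a) Every convex expansion problem satisfies*
$$\frac{\operatorname{gap}(G,g)}{LD}\le\min\Big\{6,\ 108\sqrt{\frac d{\log G}}+\frac{2d}{gT}\Big\}.$$
*The term in $G$ can be omitted if the strategic tree is kept whole, and the term in $g$ can be omitted if $g>d$.*

*(b) If $T\ge16\log G$, there is a linear expansion problem with*
$$\frac{\operatorname{gap}(G,g)}{LD}\ge\frac1{192}\min\Big\{1,\sqrt{\frac d{\log G}}\Big\}.$$

*(c) If $g\le d/2$, there is a linear expansion problem with*
$$\frac{\operatorname{gap}(G,g)}{LD}\ge\frac1{16}\min\Big\{1,\frac d{gT}\Big\}.$$

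*Consequently, when $T\ge16\log G$ and $g\le d/2$, the worst normalized gap over all convex expansion problems and absolute norms is*
$$\Theta\Big(\min\Big\{1,\ \sqrt{\frac d{\log G}}+\frac d{gT}\Big\}\Big).$$

In particular, for small $\epsilon$, groups of $2^{\Theta(d/\epsilon^2)}$ strategic scenarios are necessary and sufficient to guarantee gap $\epsilon LD$ for all horizons.

*Proof of (a).* An optimum $x^*$ exists by compactness. Replace the capacity limits by the terminal penalty $L\|(x_H-U)^+\|$, which is convex and $L$-Lipschitz.

Truncating any policy to $\min(x_n,U)$ does not increase any investment. It changes the operating cost of a scenario by at most the penalty. Hence $x^*$ also solves the penalized problem.

Extend $C_n$ by $+\infty$ outside $\mathbb R^d_+$, and regard the penalized objective as a function of $(u_n)$. All terms other than the $C_n$ are finite and convex, so the subdifferential sum and chain rules apply. They give subgradients $\lambda_n(\omega)$ of $f_n(\cdot,\omega)$ at $x_n^*$, and $\nu(\mathbf s)$ of the penalty at $x_H^*$, such that
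$$-\mathbb E_tY_t\in\partial C_t(u_t^*),\qquad\text{where }Y_t=\nu+\sum_{\tau\ge t}\bar\lambda_\tau.$$
They satisfy $\|\lambda_n(\omega)\|_*\le L/T$ and $\|\nu\|_*\le L$.

Take the tangent cuts at $x^*$, and set $M_t=\mathbb E_tY_0$. Then $Y_t-\mathbb E_tY_t=M_H-M_t$. For any admissible sequence $x$, the penalty vanishes at both $x_H$ and $x_H^*$, so $\langle\nu,x_H-x_H^*\rangle\le0$. Therefore
$$
\sum_t\big[C_t(u_t)-C_t(u_t^*)+\langle\bar\lambda_t,x_t-x_t^*\rangle\big]
\ge\sum_t\langle Y_t-\mathbb E_tY_t,\,u_t-u_t^*\rangle
=\sum_t\langle M_H-M_t,\,u_t-u_t^*\rangle.
$$
Thus $x^*$ attains (3) on every scenario, and $\mathit{LB}=\mathit{MHSP}$.

We have $\rho\le2L/T$ and $\|M_t\|_*\le2L$. By John's theorem (John, 1948), the Euclidean norm can be chosen with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. Then $|\cdot|_*\le\sqrt d\,\|\cdot\|_*$, so $\sigma\le2L\sqrt d$. Theorem 1 gives the stated rates. Finally, every group has $\operatorname{err}_{\rm str}\le4L$ and $\operatorname{err}_{\rm op}\le T\rho\le2L$, so Lemma 1 gives the constant 6. ∎

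*Proof of (b).* Put
$$\ell=\log G,\qquad d'=\min\{d,\lceil2\ell\rceil\},\qquad h=\big\lceil\sqrt{2\ell/d'}\,\big\rceil,\qquad r=d'h^2.$$
Either $d'=\lceil2\ell\rceil$ and $h=1$, or $d'=d<2\ell$ and $h\le2\sqrt{2\ell/d}$. In both cases,
$$2\ell\le r\le8\ell\le T/2,\qquad \frac1h\ge\frac13\min\{1,\sqrt{d/\ell}\}.$$

*The instance.* Use the $\ell_1$ norm. Let $U_i=1$ for $i\le d'$ and $U_i=0$ otherwise, so that $D=d'$. Independent fair signs $\xi_1,\dots,\xi_r$ are revealed at stages $1,\dots,r$. There is no other uncertainty.

Divide these stages into $d'$ consecutive blocks of length $h^2$. The unit price $p_{t,i}$ of technology $i$ starts at 1 and changes only during block $i$. There it moves by $\xi_t/(2h)$ at each stage, until it reaches 0 or 2, after which it stays constant. It is a martingale with variance at most $1/4$, so it is stopped with probability at most $1/4$.

The investment cost is $\langle p_t,u_t\rangle$. The operating cost is zero before stage $r$, and equals
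$$\frac2{T-r}\sum_{i\le d'}(1-x_i)$$
from stage $r$ on. We may take $L=4$.

Every policy costs at least $\sum_t\langle p_t,u_t\rangle+\sum_{i\le d'}p_{H,i}(1-x_{H,i})$. By the martingale property, this has mean $d'$. Hence $\mathit{MHSP}\ge d'$.

*Small groups reveal signs.* Take any dissection. Draw a group $Q$ and then a scenario from it. By (2), the signs are still independent and fair when $Q$ is not observed. Put
$$b_t=\mathbb E[\xi_t\mid Q,\xi_1,\dots,\xi_{t-1}].$$
A sign with mean $b$ has entropy at least $1-|b|$. Given $Q$, the whole sequence has entropy at most $\ell$. The chain rule for entropy yields
$$\sum_{t=1}^r\mathbb E|b_t|\ge r-\ell\ge r/2.\tag{8}$$

Let $A_t$ be the event that the price belonging to the block of $t$ has not stopped before stage $t$. It depends only on earlier signs and has probability at least $3/4$. Thus
$$\mathbb E[b_t\mathbf 1_{A_t}]=0,\qquad\sum_t\mathbb E[|b_t|\mathbf 1_{A_t}]\ge r/4.$$
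Writing $b^-=\max\{-b,0\}$, we get $\sum_t\mathbb E[b_t^-\mathbf 1_{A_t}]\ge r/8$. Let $t_i$ be the stage with the largest term in block $i$. Then
$$\sum_i\mathbb E[b_{t_i}^-\mathbf 1_{A_{t_i}}]\ge d'/8.$$

*A policy for each group.* Build all of technology $i$ at stage $t_i-1$ if $b_{t_i}\ge0$, and at stage $t_i$ otherwise. This is non-anticipative within the group and incurs no operating cost. Averaging its investment cost gives
$$\mathbb E\,v(Q)\le\sum_{i\le d'}\Big(1-\frac{\mathbb E[b_{t_i}^-\mathbf 1_{A_{t_i}}]}{2h}\Big)\le d'-\frac{d'}{16h}.$$
The gap is at least $LD/(64h)$, which proves (b). ∎

*Proof of (c).* Take one strategic scenario, the $\ell_\infty$ norm and $U=(1,\dots,1)$. Investment is free at the root and forbidden later, so $D=1$.

Let $r=\min\{T,\lfloor d/(2g)\rfloor\}$. At each of the first $r$ stages, $\omega$ is uniform on $\{1,\dots,d\}$ and
$$f_t(x,\omega)=\frac1T\Big(x_\omega-\frac1d\sum_ix_i\Big).$$
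Later operating costs are zero. Then $L=2$ and $\mathit{MHSP}=0$.

Any group uses at most $rg\le d/2$ indices in these stages. Set $x_i=1$ for the unused indices and $x_i=0$ for the others. This costs at most $-r/(2T)$ in the group. Since $\lfloor d/(2g)\rfloor\ge d/(4g)$, the claim follows. ∎

### 4.3. Dissections That Ignore the Costs

Groups are often formed from the tree and its probabilities alone, for example by taking consecutive scenarios, random subsets or all subsets of a given size. No such rule attains the rates of Theorem 2, even with one technology.

**Proposition 4.** *Let $d=1$.*

*(a) Consider the tree generated by $r=\lfloor T/2\rfloor$ fair signs at stages $1,\dots,r$. For every dissection with $G\le2^{r/2}$, some convex expansion problem on this tree has gap at least $LD/16$.*

*(b) Consider one strategic scenario with $2g$ equiprobable operational scenarios per node. For every dissection with at most $g$ of them per node, some convex expansion problem has gap at least $LD/(8\sqrt{gT})$.*

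*Proof.* (a) Inequality (8) applies, so some stage $t$ has $\mathbb Eb_t^-\ge1/4$. Let the price be 1 before $t$ and $1+\xi_t$ from $t$ on. With the operating cost and the policy from the proof of Theorem 2(b), the gap is at least $1/4$. Here $LD=4$.

(b) Let $x\in[0,1]$ be chosen at no cost at the root and then kept. For signs $\zeta_t(\omega)$, put $f_t(x,\omega)=(\zeta_t(\omega)-\bar\zeta_t)x/T$. Then $LD=2$, $\mathit{MHSP}=0$ and $v(Q)=-W^-$, where
$$W=\frac1T\sum_{t,\omega}\big(Q_t(\omega)-P_t(\omega)\big)\zeta_t(\omega).$$
Since $Q_t$ has at most $g$ support points, $\sum_\omega(Q_t(\omega)-P_t(\omega))^2\ge1/(2g)$.

For independent fair signs, Khintchine's inequality gives $\mathbb E|\sum a_i\zeta_i|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). Hence $\mathbb E_\zeta W^-\ge1/(4\sqrt{gT})$ for every group. Average over the dissection and fix a choice of signs that attains at least this mean. ∎

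### 4.4. Results for Mixed-Integer Instances

Convexity was used only to obtain exact prices of bounded size. Such prices also exist when there are finitely many strategic states. This in turn covers fixed-charge investment costs of the kind studied by Ahmed et al. (2003).

**Theorem 3.** *Let $G\ge2$ and $g\ge1$.*

*(a) Suppose that there are $K$ strategic states and that every admissible sequence changes state at most $J$ times. Suppose also that $c_n\ge0$, $c_n(x,x)=0$ and $0\le f_n\le B/T$. Then*
$$\operatorname{gap}(G,g)\le2JB\Big(54\sqrt{\frac K{\log G}}+\frac K{gT}\Big).$$

*(b) Let capacity $i$ be nondecreasing and restricted to a compact set $X_i\subseteq[0,U_i]$ containing $0$. Let the investment cost be*
$$\sum_i\big(p_{n,i}u_{n,i}+F_{n,i}\mathbf 1_{\{u_{n,i}>0\}}\big),\qquad p_{n,i},F_{n,i}\ge0.$$
*Suppose that each $f_n(\cdot,\omega)$ is $(L/T)$-Lipschitz in the $\ell_1$ norm, but not necessarily convex. With $D=\sum_iU_i$, every integer $m\ge1$ gives*
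$$\frac{\operatorname{gap}(G,g)}{LD}\le\frac1m+4md\Big(54\sqrt{\frac{(2m)^d}{\log G}}+\frac{(2m)^d}{gT}\Big).$$

In both classes, any prescribed accuracy is reached with $G$ and $g$ independent of the horizon and the tree. For sufficiently long horizons, $g=1$ suffices.

*Proof.* (a) Let $x^\circ$ be the initial state. Encode state $x$ by $\mathbf e_x-\mathbf e_{x^\circ}\in\mathbb R^K$, where the $\mathbf e_x$ are the unit vectors. Take $\|\cdot\|$ and $|\cdot|$ to be the $\ell_1$ and $\ell_2$ norms. Then $D=2J$ is valid. The cuts
$$\alpha_n(\omega)=f_n(x^\circ,\omega),\qquad\lambda_n(\omega)=\big(f_n(x,\omega)\big)_x$$
are exact, and $\rho\le B/T$.

Let $V_t(x)$ be the optimal expected cost from stage $t$ on, when node $n_t$ is entered in state $x$. Put $V_{H+1}=0$. Define $M$ coordinatewise by $M_0=0$ and
$$M_{t+1}(x)-M_t(x)=V_{t+1}(x)-\mathbb E_tV_{t+1}(x).$$
Every admissible sequence satisfies Bellman's inequality
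$$c_t(x_{t-1},x_t)+\bar f_t(x_t)\ge V_t(x_{t-1})-\mathbb E_tV_{t+1}(x_t).$$
Summing over $t$ and using (4) gives $\kappa(\mathbf s)\ge\mathit{MHSP}+M_H(x^\circ)$. Hence $\mathit{LB}=\mathit{MHSP}$.

Fix a state $x$. Staying there has no strategic cost, so
$$N_t=V_t(x)+\sum_{\tau<t}\bar f_\tau(x)$$
is a submartingale with values in $[0,B]$. Its martingale increments are those of $M(x)$. Therefore
$$\mathbb E\big(M_{t+1}(x)-M_t(x)\big)^2=\mathbb EN_{t+1}^2-\mathbb E(\mathbb E_tN_{t+1})^2\le\mathbb EN_{t+1}^2-\mathbb EN_t^2.$$
Summing over $t$ and $x$ gives $\sigma^2\le KB^2$. Apply Theorem 1 in dimension $K$.

(b) Divide $[0,U_i]$ into $m$ equal closed intervals. From each interval that meets $X_i$, keep the smallest and largest points of $X_i$ in it. The resulting set $X_i'$ contains $0$ and has at most $2m$ points.

Every other point $x\in X_i$ lies between consecutive points $a<b$ of $X_i'$ with $b-a\le U_i/m$. Draw one uniform $\theta\in(0,1)$, to be used at all nodes. Round $x$ to $b$ if $(x-a)/(b-a)>\theta$, and to $a$ otherwise.

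This rounding is nondecreasing and unbiased. It preserves irreversibility, creates no new fixed charge and preserves linear investment costs in mean. It changes the total operating cost by at most $LD/m$. With primes denoting the problem restricted to $\prod_iX_i'$, we obtain
$$v'(Q)\le v(Q)+LD/m\quad\text{for every group},\qquad\mathit{MHSP}'\ge\mathit{MHSP}.$$
Thus $\operatorname{gap}\le\operatorname{gap}'+LD/m$.

By (2), subtracting $\min_xf_n(x,\omega)$ from each operating cost leaves all gaps unchanged. Part (a) then applies to the restricted problem with $K\le(2m)^d$, $J\le2md$ and $B=LD$. ∎

## 5. Conclusions

In the expansion problems studied here, the group size needed for a given accuracy does not grow with the planning horizon. For convex problems, the two components of the multi-horizon tree behave very differently.

- *Operational scenarios* can be balanced across strategic nodes. The gap is governed by the total number $gT$ used along a path, and it vanishes when $g>d$ if the strategic tree is kept whole.
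- *Strategic scenarios* can be reduced to $2^{O(d/\epsilon^2)}$ per group for normalized gap $\epsilon$. The order of this exponent cannot be improved by any dissection.

These results measure the strength of group bounds. They do not bound the time needed to find good prices, although Proposition 4 shows that some information about the costs is indispensable. The operational construction is elementary and has small constants. The strategic constant is large, and we report no numerical experiments. The optimal rate for the fixed-charge class remains open, as does the effect of splitting branches inside multistage operational subtrees.
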